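# The Continuous Sandwich Theorem for Radially Complete Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be a convex and $\psi\le\varphi$ a concave operator, partially defined on a complete metrizable vector space $E$, with values in a normally ordered locally convex space having the least upper bound property. For locally convex $E$, Noll obtained a continuous affine map between them when $\varphi$ and $-\psi$ have weakly Borel majorants on pseudo-complete sets $C,D$ with $C-D$ absorbing. We replace pseudo-completeness by a strictly weaker property, radial completeness, which is defined by a game. Local convexity of $E$ is not needed, and measurable majorants are required only on compact sets. Borel determinacy then yields simple criteria, valid in every density. For instance, a convex Borel set is radially complete if each of its sequences can be summed within the set with all sufficiently small weights.

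## Introduction

Let $E$ be a real topological vector space, and let $F$ be a normally ordered locally convex space with the least upper bound property. Consider a convex operator $\varphi:E\to F\cup\{\infty\}$ and a concave operator $\psi:E\to F\cup\{-\infty\}$ with $\psi\le\varphi$, and denote their domains by $D(\varphi)$, $D(\psi)$. A *separator* is an affine map $h:E\to F$ with $\psi\le h\le\varphi$. By a theorem of Zowe [Z₂], separators exist whenever
$$0\in(D(\varphi)-D(\psi))^i,$$
where $i$ denotes the algebraic interior. We are concerned with their continuity.

Zowe [Z₁] treated the case where $\varphi$ is continuous at a common point of the domains. For domains without interior points, Noll proved the two results below. In both, $E$ is a Fréchet space, $C\subset D(\varphi)$ and $D\subset D(\psi)$ are convex, $0\in(C-D)^i$, and $\varphi|C$, $-\psi|D$ have weakly Borel measurable majorants.

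(1) There is a continuous separator if $E$ is separable and $C,D$ are Borel sets [N₁].

(2) There is a continuous separator if $C,D$ are pseudo-complete [N, Theorem 2].

He also treated weakly $K$-analytic sets [N₂]. Later duality theorems for scalar functions assume that the epigraphs are linear images of CS-closed sets [AC] or of ideally convex sets [Za]. Nonseparable open mapping theorems for analytic sets, such as the one in [O], impose a $\sigma$-discreteness condition on the map.

Pseudo-completeness requires an auxiliary topology which is locally convex and, in a topological sense, complete. We show that its local convexity is unnecessary, and that for Borel sets its completeness can be weakened to being a Baire topology. To this end we introduce *radially complete* convex sets. Our main result, Theorem 2, is as follows.

(3) Let $E$ be complete and metrizable, and let $0\in(D(\varphi)-D(\psi))^i$. Let $C\subset D(\varphi)$ and $D\subset D(\psi)$ be radially complete, with $C-D$ nonmeager. Suppose that, for every continuous positive functional $g$ on $F$, the functions $g\circ\varphi$ and $-g\circ\psi$ have universally measurable majorants on each compact subset of $C$ and of $D$, respectively. Then separators exist, and all of them are continuous.

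Pseudo-complete subsets of Fréchet spaces are radially complete, so (3) contains (2). The new class also contains the sets used in [AC] and [Za]. It contains every nonempty set built from closed convex sets by repeatedly taking increasing countable unions and countable intersections. For Borel sets we prove the following, with no restriction on the density of $E$.

(4) A nonempty convex Borel set is radially complete if it is a Baire space in some finer topology whose open sets are radial at their points. The same holds if each sequence in the set can be summed within it with all sufficiently small weights. In a Fréchet space it also suffices that each countable subset lie in a pseudo-complete subset.

The last two criteria concern only one sequence at a time. They pass to the whole set by Borel determinacy.

Our game combines countable covers with attached scalars, an idea from De Wilde's webs [DW], with the dependence on earlier moves found in Choquet's game and in [N]. The construction in Theorem 1 by maximal disjoint families of open sets is a standard device; see [N, Lemma 4] and [ČKR]. Lemma 3 adapts the classical argument for the continuity of universally measurable functionals [Ch]. Our summability condition is an analogue of the P-ideal property, whose interplay with definability was studied by Solecki [So].

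Section 1 defines radial completeness and establishes its invariance properties. Section 2 proves (4) and gives an example beyond the reach of (2). Section 3 contains the sandwich theorem and examples concerning the hypotheses of (4).

## Notations and Preliminaries

All vector spaces are real, and all vector topologies are Hausdorff. An *F-space* is a complete metrizable topological vector space. We describe its topology by a subadditive functional $|\cdot|$ satisfying $|tx|\le|x|$ for $|t|\le1$. A *Fréchet space* is a locally convex F-space. The letters $E$ and $X$ denote F-spaces.

The range space $F$ is as in the Introduction, and $F'_+$ is the cone of its continuous positive functionals. Normality implies $F'=F'_+-F'_+$ [S, V.3.3].

A real function on a compact metric space is *universally measurable* if it is measurable for the completion of every Borel probability measure. This property is preserved by composition with a continuous map from another compact metric space.

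A set $S\subset E$ is *everywhere nonmeager* in an open set $W$ if it meets each nonempty open subset of $W$ in a nonmeager set. By the Banach category theorem, a nonmeager subset of an open set $V$ is everywhere nonmeager in some nonempty open $W\subset V$.

We use two theorems on games.

* **Martin's theorem** ([M]; [Ke, 20.5]). Consider a two-player game of length $\omega$ with perfect information and an arbitrary set of moves, given the discrete topology. If the winning set is Borel in the space of plays, then one of the players has a winning strategy.
* **Oxtoby's theorem** [Ke, 8.11]. In the Choquet game on a nonempty topological space, two players alternately choose nonempty open sets $U_1\supset V_1\supset U_2\supset\cdots$. The first player wins if the intersection is empty. The space is a Baire space if and only if the first player has no winning strategy.

Finally we recall pseudo-completeness from [N]. For a convex set $C$ in a locally convex space, put $\tilde C=\mathbb R_+(C\times\{1\})$. An *invariant topology* $\gamma$ on $\tilde C$ is locally convex, finer than the original topology, and invariant under positive scalar multiples. Moreover, each translation by an element of $\tilde C$ is an open embedding of $(\tilde C,\gamma)$ into itself.

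It is understood that the neighborhoods of the vertex absorb each point of $\tilde C$. This is used in [N], though not listed there among the axioms. Without it the discrete topology would qualify, and Example 2 below would contradict (2). Consequently,
$$\text{for } s,v\in\tilde C,\text{ every }\gamma\text{-neighborhood of }s\text{ contains }s+\lambda v\text{ for all small }\lambda\ge0. \tag{R}$$

The set $C$ is *pseudo-complete* if some invariant topology on $\tilde C$ is *p-complete*. This means that there is a base $(\vartheta(a))$, indexed by a tree, with two properties. The sets $\vartheta(b)$ with $b>a$ form a base of $\vartheta(a)$. If $a_0<a_1<\cdots$ and all $\vartheta(a_n)$ are nonempty, then they have a common point. Every p-complete space is a Baire space.

## 1. Radially Complete Convex Sets

Let $M$ be a nonempty convex subset of $X$. The *homothety game* on $M$ is played by A and B. Its initial position is the set $P_0=M$, and round $n\ge1$ has three steps.

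1. A chooses a point $y_n\in P_{n-1}$ and a number $\delta_n>0$.
2. B chooses $x_n\in M$ with $|x_n-y_n|<\delta_n$. He also writes $P_{n-1}$ as a union of countably many nonempty sets $P^k$, and attaches a number $\varepsilon_k\in(0,1]$ to each.
3. A chooses an index $k$ and a number $t_n\in(0,\varepsilon_k]$. The new position is
$$P_n=x_n+t_n(P^k-x_n).$$

By convexity, $P_n\subset M$. Player B wins if $(x_n)$ converges to a point of $M$.

**Definition 1.** The set $M$ is *radially complete* if B has a winning strategy in the homothety game. It is *strictly radially complete* if he has one which always chooses $x_n=y_n$.

The sets $P^k$ need not be convex or measurable.

Strategies are often found through a simpler game, the *segment game* on $M$. Here A begins with a point $x_0\in M$. In round $n\ge1$, A chooses $p_n\in M$, B chooses a positive integer $k_n$, and A chooses $t_n\in(0,1/k_n]$. We put
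$$x_n=x_{n-1}+t_n(p_n-x_{n-1}).$$
Again B wins if $(x_n)$ converges in $M$.

**Lemma 1.** *If B has a winning strategy in the segment game on $M$, then $M$ is strictly radially complete.*

*Proof.* In the homothety game B always takes $x_n=y_n$, and he keeps an auxiliary segment game starting at $y_1$. In round $n$, let $P^k$ consist of those $p\in P_{n-1}$ to which his segment strategy would now answer $k$. He plays the nonempty sets $P^k$, with $\varepsilon_k=1/k$.

The next point chosen by A has the form $y_{n+1}=y_n+t_n(p-y_n)$, where $p\in P^k$ and $t_n\le1/k$. Player B records $(p,k,t_n)$ as a round of the auxiliary game. That game follows his winning strategy, so $(y_n)$ converges in $M$. ∎

Suppose that a play of the segment game has $t_n\le2^{-n-1}$ for all $n$. The products $c_n=\prod_{j\le n}(1-t_j)$ then decrease to a limit in $[\frac12,1]$, and induction gives
$$x_n=x_0+c_n\sum_{i=1}^n\lambda_i(p_i-x_0),\qquad \lambda_i=t_i/c_i\le2t_i. \tag{$*$}$$
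By convexity, B wins such a play whenever $x_0+\sum_i\lambda_i(p_i-x_0)$ converges to a point of $M$.

Recall that a set is *ideally convex* if it contains the sum of every convergent convex series formed from a bounded sequence of its points. Closed convex sets and CS-closed sets are ideally convex.

**Proposition 1.** *Let $M\ne\emptyset$ be an ideally convex subset of an F-space, or a pseudo-complete subset of a Fréchet space. Then B has a winning strategy in the segment game on $M$. In particular, $M$ is strictly radially complete.*

*Proof.* Let $M$ be ideally convex. Given $p_n$, player B takes $\eta_n\in(0,1]$ with $|\eta_n(p_n-x_0)|\le2^{-n}$, and answers with $1/k_n\le2^{-n-1}\eta_n$. In $(*)$ we then have $\lambda_n\le2^{-n}\eta_n$. Hence $x_0+\sum\lambda_n(p_n-x_0)$ converges. It is a convex series in $x_0$ and the points $x_0+\eta_n(p_n-x_0)\in M$. These points tend to $x_0$ and so are bounded. Thus the sum belongs to $M$.

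Now let $M$ be pseudo-complete, with $\gamma$ and $\vartheta$ given on $\tilde M$. Player B constructs nodes $a_0<a_1<\cdots$ and points
$$s_n=\mu_n(x_n,1)\in\vartheta(a_n),$$
such that $\vartheta(a_n)$ has diameter at most $2^{-n}$ in $X\times\mathbb R$. He begins with $\mu_0=1$, choosing $a_0$ so that the last coordinate is positive throughout $\vartheta(a_0)$.

Given $p_n$, property (R) provides $\eta>0$ such that $s_{n-1}+\lambda(p_n,1)\in\vartheta(a_{n-1})$ for $0\le\lambda\le\eta$. Player B answers with $1/k_n\le\eta/(\mu_{n-1}+\eta)$. Once $t_n$ has been chosen, the number $\lambda=\mu_{n-1}t_n/(1-t_n)$ is at most $\eta$. Therefore
$$s_n=s_{n-1}+\lambda(p_n,1)=(\mu_{n-1}+\lambda)(x_n,1)$$
lies in $\vartheta(a_{n-1})$. Since $\gamma$ refines the metric topology, there is a suitable $a_n>a_{n-1}$.

The sets $\vartheta(a_n)$ have a common point, which must be $\lim s_n$. It equals $\mu(x,1)$ for some $x\in M$ and $\mu>0$. Hence $x_n\to x$. ∎

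The local convexity of $\gamma$ played no part in this proof.

**Lemma 2.** *The class of radially complete sets, and also that of strictly radially complete sets, is stable under*

(a) *finite products,*

(b) *images under continuous linear maps between F-spaces,*

(c) *unions of increasing sequences.*

*Moreover, a nonempty intersection of countably many strictly radially complete sets is strictly radially complete.*

*Proof.* In each case B follows winning strategies in auxiliary games. Empty members of covers are discarded.

(a) For $M'\times M''$, he keeps the actual position $P$ inside the product $P'\times P''$ of two auxiliary positions. He submits the coordinates of A's point to the two games, with sufficiently small tolerances, and plays the resulting pair of points. He covers $P$ by the sets $P\cap(P'^k\times P''^l)$, with numbers $\min(\varepsilon'_k,\varepsilon''_l)$. The ratio chosen by A is legal in both games, and the inclusion persists.

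(b) For $T(M)$, he keeps $P\subset T(P')$, where $P'$ is a position in the game on $M$. He lifts A's point to $P'$ and chooses the auxiliary tolerance by the continuity of $T$. He answers with the image of the auxiliary point and with the sets $P\cap T(P'^k)$, keeping the attached numbers.

In the remaining cases we use the following observation. If $P\subset P'$, then intersecting a cover of $P'$ with $P$ and applying the same homothety in both games preserves this inclusion.

(c) Let $M=\bigcup M_j$, with $M_j$ increasing. In the first round B takes $x_1=y_1$ and covers $M$ by those $M_j$ which contain $y_1$, each with the number $1$. Then $P_1\subset M_j$ for the index $j$ chosen by A. From the second round on, B follows a strategy for $M_j$.

These three constructions preserve strictness.

Finally, let $M=\bigcap M_j$ with each $M_j$ strictly radially complete. In round $j$, player B opens an auxiliary game on $M_j$. In any round only finitely many games are running, and all prescribe $x_n=y_n$. He plays the common refinement of their covers, intersected with the actual position, and attaches the minimum of the corresponding numbers. The sequence $(x_n)$ converges, and its limit lies in every $M_j$. ∎

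In particular, linear images of ideally convex sets, the *li-convex* sets of [Za], are radially complete when nonempty. So are the nonempty members of the smallest class containing the closed convex sets and stable under increasing countable unions and countable intersections. For this way of generating convex sets, see Preiss [P].

## 2. Convex Borel Sets

For a Borel set we need not construct a strategy for B. It is enough to show that A has none.

**Definition 2.** Let $M\subset X$ be convex. A topology on $M$ is *admissible* if it refines the metric topology and its open sets are radial. The latter means that, for $U$ open, $x\in U$ and $p\in M$, we have $x+t(p-x)\in U$ for all small $t>0$.

The set $M$ has *property* $(\Sigma)$ if, for every sequence $p_0,p_1,\ldots$ in $M$, there are numbers $\varepsilon_n>0$ such that
$$p_0+\sum_{n=1}^\infty\lambda_n(p_n-p_0)$$
converges to a point of $M$ whenever $0\le\lambda_n\le\varepsilon_n$ for all $n$.

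No uniformity in the sequence $(p_n)$ is required in $(\Sigma)$.

**Proposition 2.** *Let $M$ be a nonempty convex Borel subset of an F-space $X$. Each of the following conditions implies that $M$ is radially complete:*

(a) *$M$ is a Baire space in some admissible topology;*

(b) *$M$ has property $(\Sigma)$;*

(c) *$X$ is locally convex, and every countable subset of $M$ lies in a pseudo-complete subset of $M$.*

*In cases* (b) *and* (c), *$M$ is strictly radially complete.*

*Proof.* In both games, $x_n$ is a locally constant function of the play. So the plays for which $(x_n)$ is Cauchy form a Borel set. On this set $\lim x_n$ is a Borel map, being a pointwise limit of continuous maps into a metric space. Since $M$ is Borel, the winning set of B is Borel. By Martin's theorem, both games are determined.

(a) Suppose A has a winning strategy in the homothety game. We construct a winning strategy for the first player in the Choquet game of the admissible topology.

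Put $V_0=M$. Assume that $P_{n-1}\subset V_{n-1}$ and that A's strategy has produced $y_n,\delta_n$. The first Choquet player chooses
$$U_n=\{x\in V_{n-1}:|x-y_n|<\min(\delta_n,2^{-n})\}.$$
Let $V_n\subset U_n$ be the reply. We let B play any $x_n\in V_n$, together with the nonempty sets among
$$P^k=\{p\in P_{n-1}:x_n+t(p-x_n)\in V_n\text{ for }0<t\le1/k\},\qquad\varepsilon_k=1/k.$$
These sets cover $P_{n-1}$ by admissibility. After A's answer we have $P_n\subset V_n$, so the construction continues.

A point of $\bigcap V_n$ would be a limit of $(x_n)$ in $M$. Since A wins, this intersection is empty. This contradicts Oxtoby's theorem. Hence B has a winning strategy.

For (b) and (c), suppose A has a winning strategy in the segment game. Let $x_0$ be its initial point. For each finite sequence $s$ of positive integers, let $p_s$ be the point it prescribes after B has played $s$. There are only countably many such points. By determinacy and Lemma 1, it suffices to defeat this strategy.

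(b) Enumerate the finite sequences so that each comes after its proper initial segments. Apply $(\Sigma)$ to $x_0$ followed by the points $p_s$, obtaining numbers $\varepsilon_s$. When A plays $p_s$ in round $n$, let B answer with
$$1/k_n\le\min(\varepsilon_s/2,\,2^{-n-1}).$$
The series in $(*)$ is then one of those allowed by $(\Sigma)$, with coefficient zero at each $s$ not visited by the play. So B wins.

(c) Choose a pseudo-complete set $N\subset M$ containing $x_0$ and all $p_s$. Every play following A's strategy is a play on $N$. Player B defeats it with the strategy of Proposition 1. ∎

Condition (a) covers the definition in [N] with "p-complete" weakened to "Baire" and with local convexity omitted, property (R) being retained. Indeed, let $\gamma$ be such a topology on $\tilde M$. Give $M$ the quotient topology of the map $\mu(x,1)\mapsto x$, defined on the open subspace $\tilde M\setminus\{0\}$. This map is open, because $\gamma$ is invariant under positive multiples. Hence the quotient is a Baire space. Its topology refines the metric one, and it is admissible by (R).

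The next example shows that we gain more than could be had by applying (2) to suitable subsets.

**Example 1.** Let $Z$ be a nonseparable Hilbert space and $\Gamma$ a Hamel basis of $Z$ consisting of unit vectors. Put $E=\ell^1(\Gamma)$, and define $T:E\to Z$ by $Tx=\sum_{\xi\in\Gamma} x(\xi)\xi$. Fix $0<p<1$ and let
$$C=\ell^p(\Gamma),\qquad D=\ker T.$$
Since $T(C)=Z$, we have $C-D=E$. The function $N(x)=\sum_\xi|x(\xi)|^p$ is subadditive and lower semicontinuous on $E$, so $C$ is an $F_\sigma$ set. It has property $(\Sigma)$: choose $\varepsilon_n$ with $\sum\varepsilon_n^pN(p_n-p_0)<\infty$. Thus $C$ and the closed set $D$ are radially complete.

We claim that *$C_0-D$ is not absorbing for any pseudo-complete $C_0\subset C$.*

The Baire space $(\tilde C_0,\gamma)$ is covered by the closed sets $\{(x,\mu):N(x)\le m\}$. One of them therefore contains a translate of a convex neighborhood $V$ of the vertex. Let $V_0$ be the projection of $V$ to $E$, and put $W=V_0-V_0$. Then $W$ is convex and symmetric, it absorbs each point of $C_0$, and $N\le b$ on $W$ for some constant $b$.

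For $\eta>0$, let $\Delta_\eta$ be the set of $\xi$ such that $|w(\xi)|>\eta$ for some $w\in W$. Take distinct $\xi_1,\ldots,\xi_n\in\Delta_\eta$, with corresponding $w_1,\ldots,w_n\in W$. For each $i$, at least half of the choices of signs give $|\sum_j\pm w_j(\xi_i)|>\eta$. Averaging $N(\frac1n\sum_j\pm w_j)$ over all signs, we obtain
$$b\ge\tfrac n2(\eta/n)^p.$$
Hence $\Delta_\eta$ is finite. Also $\sum_{\xi\notin\Delta_\eta}|w(\xi)|\le\eta^{1-p}b$ for $w\in W$. Since $W$ is bounded in $E$, it follows that $W$ is totally bounded.

Thus $T(C_0-D)=T(C_0)$ lies in the meager subspace $\bigcup_n nT(W)$ of $Z$. This proves the claim.

## 3. Sandwich Theorem

Radial completeness enters the proof of the sandwich theorem through the following selection theorem.

**Theorem 1.** *Let $X,E$ be F-spaces, $q:X\to E$ a continuous linear map, and $M\subset X$ a radially complete set such that $q(M)$ is nonmeager. Then there are a nonempty open set $O\subset E$, a dense $G_\delta$ subset $G$ of $O$, and a continuous map $r:G\to M$ with $q(r(z))=z$ for all $z\in G$.*

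*Proof.* Fix a winning strategy for B. All plays below follow it. Call a pair $(P,W)$ *good* if $W\subset E$ is nonempty and open and $q(P)$ is everywhere nonmeager in $W$. Choose $O$ so that $(M,O)$ is good.

Suppose $n-1$ rounds have been played, $(P_{n-1},W)$ is good, and $W_0\subset W$ is nonempty and open. We claim that A can play round $n$ so that, for some open $W'\subset W_0$,
$$(P_n,W')\text{ is good},\qquad |z-q(x_n)|<2^{-n}\quad(z\in W'). \tag{$**$}$$

Let A choose $y_n\in P_{n-1}$ with $q(y_n)\in W_0$, and $\delta_n$ so small that B's reply must satisfy $q(x_n)\in W_0$. Take an open ball $V\subset W_0$ with center $q(x_n)$ and radius at most $2^{-n}$. The set $q(P_{n-1})\cap V$ is nonmeager, so $q(P^k)\cap V$ is nonmeager for some $k$. Let A choose this $k$ and $t_n=\varepsilon_k$.

The homothety of $E$ with center $q(x_n)$ and ratio $t_n$ is a homeomorphism. It maps $V$ into $V$ and $q(P^k)$ onto $q(P_n)$. Hence $q(P_n)\cap V$ is nonmeager, and the Banach category theorem provides $W'\subset V$. This proves the claim.

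We now construct disjoint families $\mathcal W_n$ of open sets, with a play of $n$ rounds attached to each member. Begin with $\mathcal W_0=\{O\}$ and the empty play. For each $W\in\mathcal W_{n-1}$, choose a maximal disjoint family of open sets $W'\subset W$ which satisfy $(**)$ for some continuation of the play attached to $W$. Attach such a continuation to $W'$. By the claim, these sets have dense union in $W$. Let $\mathcal W_n$ consist of all the sets so chosen.

The set $H=\bigcap_n\bigcup\mathcal W_n$ is a dense $G_\delta$ subset of $O$. Each $z\in H$ determines an infinite play, and its points $x_n(z)$ are locally constant functions of $z$. Since B wins, $r(z)=\lim x_n(z)$ exists in $M$. By $(**)$, $q(r(z))=z$.

It remains to obtain continuity. For each $j$, the Baire space $H$ is the union over $n$ of the closed sets
$$H_{j,n}=\{z\in H:|x_l(z)-x_m(z)|\le1/j\text{ for all }l,m\ge n\}.$$
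The union $H_j$ of their interiors in $H$ is therefore open and dense in $H$. On $H_{j,n}$ we have $|r-x_n|\le1/j$. It follows that $r$ is continuous at each point of $G=\bigcap_jH_j$. ∎

A first consequence extends the open decomposition theorem [N, Theorem 1].

**Corollary 1.** *Let $C,D$ be radially complete convex cones with vertex $0$ in an F-space $E$, and suppose $E=C-D$. Then $(U\cap C)-(U\cap D)$ is a neighborhood of $0$ for every neighborhood $U$ of $0$.*

*Proof.* Apply Theorem 1 to $M=C\times D$ and $q(x,y)=x-y$. Choose a balanced neighborhood $V$ of $0$ in $E\times E$ with $V+V+V+V\subset U\times U$. Fix $z_0\in G$ and $m\in M$ with $q(m)=-z_0$. Take $t\in(0,1]$ with $t(r(z_0)+m)\in V$. Take an open neighborhood $W$ of $0$ such that $z_0+W\subset O$ and $r(G\cap(z_0+W))\subset r(z_0)+V$.

For $z\in G\cap(z_0+W)$, the point $t(r(z)+m)$ lies in $M\cap(V+V)$ and is mapped to $t(z-z_0)$. So $q(M\cap(V+V))$ contains a residual subset $R$ of $tW$.

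For $w\in tW+tW$, both $R$ and $w-R$ are residual in the nonempty open set $tW\cap(w-tW)$, and so they meet. Hence
$$tW+tW=R+R\subset q(M\cap(U\times U)).\qquad∎$$

We come to the main result.

**Theorem 2.** *Let $E$ be an F-space and $F$ a normally ordered locally convex space with the least upper bound property. Let $\varphi:E\to F\cup\{\infty\}$ be convex and $\psi:E\to F\cup\{-\infty\}$ concave, with $\psi\le\varphi$ and $0\in(D(\varphi)-D(\psi))^i$. Suppose there are radially complete sets $C\subset D(\varphi)$ and $D\subset D(\psi)$ such that*

(i) *$C-D$ is nonmeager, as is the case when $0\in(C-D)^i$;*

(ii) *for every $g\in F'_+$, the function $g\circ\varphi$ has a real universally measurable majorant on each compact subset of $C$, and $-g\circ\psi$ has one on each compact subset of $D$.*

*Then there is a continuous affine map $h:E\to F$ with $\psi\le h\le\varphi$. In fact all separators are continuous, and their linear parts are equicontinuous.*

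*Proof.* Separators exist by [Z₂]. Let $L$ be the linear part of any one of them. Then
$$L(x-y)\le\varphi(x)-\psi(y)\qquad(x\in D(\varphi),\ y\in D(\psi)). \tag{$\dagger$}$$
By Lemma 2, the set $C\times D$ is radially complete. Theorem 1, with $q(x,y)=x-y$, gives a dense $G_\delta$ subset $G$ of a nonempty open set, and continuous maps $r_1:G\to C$, $r_2:G\to D$ with $r_1(z)-r_2(z)=z$.

Fix $g\in F'_+$ and a compact set $K\subset G$. Let $u$ and $v$ be the majorants given by (ii) on $r_1(K)$ and $r_2(K)$. By $(\dagger)$, the universally measurable function $u\circ r_1+v\circ r_2$ majorizes $g\circ L$ on $K$. We now use the following lemma, whose proof is given below.

**Lemma 3.** *Let $G$ be a dense $G_\delta$ subset of a nonempty open set $O$ in an F-space $E$. A linear functional $f$ on $E$ which has a real universally measurable majorant on every compact subset of $G$ is continuous.*

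It follows that $g\circ L$ is continuous for every $g\in F'_+$, and hence for every $g\in F'$. So $L$ maps bounded sets to weakly bounded sets, and these are bounded in $F$. Since $E$ is metrizable, $L$ is continuous.

Finally, $D(\varphi)-D(\psi)$ absorbs both $z$ and $-z$ for each $z\in E$. By $(\dagger)$, the numbers $g(Lz)$ therefore stay bounded as $L$ ranges over the linear parts of all separators. This family is thus pointwise bounded, and it is equicontinuous by the Banach–Steinhaus theorem. ∎

*Proof of Lemma 3.* Suppose $f$ is discontinuous, and choose $z_n\to0$ with $f(z_n)\ge n$. Write $G=\bigcap_{j\ge0}G_j$, where $G_0=O$ and each $G_j$ is open and dense in $O$.

We construct indices $n_1<n_2<\cdots$, closed balls $B_0\supset B_1\supset\cdots$ with positive radii tending to zero, and numbers $\eta_j>0$ such that
$$B_j+S_j+\{z:|z|\le\eta_j\}\subset G_j.$$
Here $S_j$ is the finite set of all subsums of $z_{n_1},\ldots,z_{n_j}$, and $S_0=\{0\}$.

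The choice for $j=0$ is clear. At step $j$, take $n_j$ larger than the previous indices with $|z_{n_j}|\le\eta_{j-1}/2$. Then $B_{j-1}+S_j\subset O$. Since $S_j$ is finite and $G_j$ is open and dense in $O$, some interior point $b_j$ of $B_{j-1}$ satisfies $b_j+S_j\subset G_j$. Let $B_j$ be a small ball about $b_j$, and take $\eta_j\le\eta_{j-1}/2$ sufficiently small.

Let $b$ be the common point of the balls. Since $\sum_{i>j}|z_{n_i}|\le\eta_j$, the formula
$$\sigma(\omega)=b+\sum_{j\ge1}\omega_jz_{n_j}$$
defines a continuous map from $\Omega=\{0,1\}^{\mathbb N}$ into $G$. By hypothesis, $f\circ\sigma\le u$ for some real function $u$ which is measurable for the completed Haar measure of $\Omega$.

Choose $m$ so that $\{u\le m\}$ has measure greater than $3/4$. Write $\bar\omega=(1-\omega_j)_j$. The set
$$A=\{\omega:u(\omega)\le m,\ u(\bar\omega)\le m\}$$
has measure greater than $1/2$. The vector $\sigma(\omega)+\sigma(\bar\omega)$ does not depend on $\omega$; let $c$ be the value of $f$ at it. Then
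$$c-m\le f(\sigma(\omega))\le m\qquad(\omega\in A).$$

For each $j$, the set $A$ meets its image under the flip of the $j$th coordinate. So it contains two points which differ only in that coordinate. This gives $f(z_{n_j})\le2m-c$ for all $j$, a contradiction. ∎

*Remarks.* (1) Theorem 2 contains [N, Theorem 2]. Pseudo-complete sets are radially complete by Proposition 1, and weakly Borel majorants on $C$ and $D$ give (ii). Example 1 shows that the extension is proper even in Banach spaces.

(2) In the proof of Theorem 1, player A always takes $t_n=\varepsilon_k$. So Theorem 2 remains true if B can win on $C\times D$ against such play. He can do so whenever $C\times D=\pi(\mathbb N^{\mathbb N})$ for a continuous map $\pi$. He takes $x_n=y_n$ and $\varepsilon_k=1$, and covers the image of the current cylinder by the images of its immediate subcylinders. Thus the same proof also yields statement (1) of the Introduction.

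(3) We do not claim that radial completeness is necessary for the conclusion, or that the weakly $K$-analytic case [N₂] is covered.

For scalar functions the hypothesis may be placed on the epigraphs, and then no majorants are needed. The following includes the case of li-convex functions.

**Corollary 2.** *Let $E$ be an F-space, $\varphi:E\to\mathbb R\cup\{\infty\}$ convex and $\psi:E\to\mathbb R\cup\{-\infty\}$ concave, with $\psi\le\varphi$ and $0\in(D(\varphi)-D(\psi))^i$. If the epigraphs of $\varphi$ and $-\psi$ are radially complete, then there is a continuous separator.*

*Proof.* Let $f$ be the linear part of a separator. Apply Theorem 1 to the product of the two epigraphs and the map $q((x,\alpha),(y,\beta))=x-y$. By $(\dagger)$, the continuous function $\alpha(z)+\beta(z)$ supplied by the selection majorizes $f$ on $G$. Lemma 3 applies. ∎

We close with two examples on the hypotheses of Proposition 2. The first rests on the familiar presentation of a Banach space as a quotient of $\ell^1$ over a Hamel basis, and we claim no novelty for it.

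**Example 2.** Borel measurability alone does not suffice. Keep $E$, $T$ and $D$ from Example 1, but let $C$ be the space of finitely supported vectors. This space is dense. It is an $F_\sigma$ set, because the vectors with at most $n$ nonzero coordinates form a closed set. Since $T|C$ is bijective, $E=C\oplus D$ algebraically, and $D\ne\{0\}$.

Choose $\ell\in E'$ which does not vanish on $D$. Let $\varphi=\ell$ with domain $C$, and $\psi=0$ with domain $D$. A continuous separator would satisfy $h\le\ell$ on all of $E$. This would force $\ell\ge0$ on the subspace $D$, which is impossible.

**Example 3.** Nor can Borel measurability be omitted. Let $H$ be a dense hyperplane in $E=\ell^2$, and let $a\notin H$. Put $\varphi=0$ with domain $H$, and $\psi(\lambda a)=\lambda$ with domain $\mathbb Ra$. There is no continuous separator, so $H$ is not radially complete.

We may choose $H$ to satisfy condition (a) of Proposition 2. By means of a Hamel basis, write $E$ as an increasing union of countably many proper subspaces. One of them is nonmeager. Any hyperplane containing it is dense, and is a Baire space in the norm topology.

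Under the continuum hypothesis we may choose $H$ to satisfy (b) and (c). We first make an observation. Let $L_1,L_2,\ldots$ be compact absolutely convex sets whose joint span omits $a$. Then there is a compact absolutely convex set $K$ whose span contains every $L_n$ and still omits $a$. To see this, take $K=\sum_j\varepsilon_jL_j$, choosing the $\varepsilon_j>0$ recursively so that, for every $n$,
$$n\sum_{j>n}\varepsilon_j\sup_{x\in L_j}\|x\|<\operatorname{dist}\Big(a,\ n\sum_{j\le n}\varepsilon_jL_j\Big).$$

Now fix $a\notin c_{00}$ and enumerate $E$ as $\{x_\alpha:\alpha<\omega_1\}$. At stage $\alpha$, let $H'$ be the span of $c_{00}$ and all earlier $H_\beta$. Adjoin $x_\alpha$ to $H'$ unless $x_\alpha\in H'+\mathbb Ra$. By the observation, the resulting space lies in the span $H_\alpha$ of a compact absolutely convex set $K_\alpha$, with $a\notin H_\alpha$.

The union $H=\bigcup_\alpha H_\alpha$ is a dense hyperplane, and every sequence $(p_n)$ in $H$ lies in a single $H_\alpha$. Choosing $\varepsilon_n$ with $\varepsilon_n(p_n-p_0)\in2^{-n}K_\alpha$ gives $(\Sigma)$. Condition (c) holds as well, since $H_\alpha$ is a continuous linear image of a Banach space and hence pseudo-complete [N, Lemma 1].
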